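# How much variance inflation is unavoidable in multiplicative bias correction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2018) showed that the multiplicative bias correction of Jones et al. (1995) inflates the variance of beta, gamma and related kernel density estimators by the factor $1.441$. We ask how far another kernel can lower this factor. We work at an interior point where the density is continuous and positive, with nonnegative, light-tailed kernels that have a limit shape after rescaling. In one dimension, every such kernel has factor at least $19/4-32/(3\pi)>1.354$, while a cosine-shaped kernel gives $1.413$. Under smoothness and moment conditions, and with the leading bias held fixed, the optimal asymptotic mean squared error can be reduced by $5.9\%$ but not by $9.5\%$. In dimension $d$, the least factor is $4-\{12+o(1)\}\sqrt{6/(\pi d)}\,(3/4)^{d/2}$, and we exhibit kernels attaining this asymptotically. An example shows that the bound on the factor fails without a limit shape.

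*Keywords:* multiplicative bias correction; asymmetric kernel; variance inflation; optimal kernel; superadditive function.

## 1. Introduction

Asymmetric kernel density estimators (KDEs), such as the beta and gamma KDEs of Chen (1999, 2000), avoid boundary bias by using kernels that live on the support of the data. Let $X_1,\dots,X_n$ be iid with density $f$ on $\mathcal S\subset\mathbb R^d$. For $t\in\mathcal S$ and a smoothing parameter $\beta>0$, let $K(\cdot;t,\beta)$ be a density on $\mathcal S$. The KDE and its multiplicative correction, called the JLN-type after Jones, Linton and Nielsen (1995), are

$$\widetilde f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),\qquad \widetilde f_{\beta,JLN}(x)=\frac{\widetilde f_\beta(x)+\epsilon}{n}\sum_{i=1}^n\frac{K(X_i;x,\beta)}{\widetilde f_\beta(X_i)+\epsilon}.$$

The small constant $\epsilon>0$ was introduced by Igarashi and Kakizawa (2018), hereafter IK.

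### 1.1. Variance inflation

The correction lowers the bias from $O(\beta)$ to $O(\beta^2)$. Hirukawa (2010) asserted that it leaves the asymptotic variance of the beta KDE unchanged. IK showed that, for this and several other kernels, the interior variance is in fact multiplied by

$$\lambda_d=4-4(2/3)^{d/2}+2^{-d/2},\qquad \lambda_1\approx1.441 .$$

All their examples become Gaussian after rescaling. It is therefore unclear how much of $\lambda_d$ is due to the correction and how much to the Gaussian shape.

For a kernel with limit shape $k$, the factor turns out to be

$$\Lambda(k)=\frac{R(2k-k*k)}{R(k)},\qquad R(g)=\int g^2 .$$

For location kernels this is due to Jones et al. (1995), and $2k-k*k$ is the twicing kernel of Stuetzle and Mittal (1979). Our object is $\Lambda_d=\inf\Lambda(k)$, the infimum over all square integrable densities on $\mathbb R^d$.

### 1.2. Related lower bounds

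The quantity $R(2k-k*k)$ has been evaluated for particular kernels (Jones and Signorini (1997), Fan et al. (2001)). We know of no general lower bound in the literature beyond the immediate $\Lambda(k)\ge1$. The lower bounds of Bertin and Klutchnikoff (2011) and Ouimet (2026) concern rates for uncorrected beta and gamma KDEs. Those of Derumigny and Schmidt-Hieber (2023) concern the bias–variance trade-off over function classes. None of them determines this factor. Among signed higher order kernels, the bias constant can be made arbitrarily small with bounded variance (Mynbaev et al. (2014)), so the nonnegativity of $k$ matters.

The closest extremal problem is the maximization of $R(k*k)/R(k)$, which arises in Rényi entropy power inequalities (Jaye et al. (2019)). The standard tool there combines the sharp Young inequality with Hölder's inequality (Bobkov and Chistyakov (2015), Ram and Sason (2016)). For our problem it gives $\Lambda_d\ge\{2-(3/4)^{d/2}\}^2$, about $1.286$ when $d=1$. We improve on this both for $d=1$ and for large $d$.

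### 1.3. Overview of the paper

Section 2 derives the variance for a general kernel and proves $\Lambda_1>1.354$. Section 3 constructs a kernel showing $\Lambda_1<1.413$ and discusses the limit shape assumption. We do not determine $\Lambda_1$ exactly. Section 4 finds the exact asymptotics of $4-\Lambda_d$. The longer proofs are in the Appendix.

**Notation.** We write $h=\beta^{1/2}$, $N=nh^d$ and $y_+=\max(y,0)$. The centered Gaussian density with covariance $\Sigma$ is $\phi_\Sigma$. For a square integrable density $k$, put

$$\tau(k)=\frac{\int k\,(k*k)}{R(k)},\qquad \nu(k)=\frac{R(k*k)}{R(k)},\qquad\text{so that}\quad\Lambda=4-4\tau+\nu .$$

These three functionals are invariant under invertible linear changes of variable.

## 2. JLN-type variance inflation

### 2.1. Assumptions

Fix $x$ and a closed ball $U$, centered at $x$ and contained in the interior of $\mathcal S$. The kernel is jointly measurable, and $K(s;t,\beta)=0$ for $s\notin\mathcal S$. Its rescaled version at the location $x+hv$ is the density

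$$k_{\beta,v}(z)=h^dK(x+hv+hz;\,x+hv,\beta).$$

**B1.** $\sup_{t\in U}\sup_sK(s;t,\beta)=O(h^{-d})$. For all $\delta,a>0$, $\sup_{t\in U}\int_{|s-t|>\delta}K(s;t,\beta)ds=O(\beta^a)$.

**B2.** For $v=0$ and for almost every $v$, $k_{\beta,v}$ converges in $L^1$ to a density $k_v$.

**B2$^\sharp$.** B2 holds with $k_v=k_0$ for almost every $v$. We then call $k=k_0$ the *limit shape* at $x$.

**B3.** $f$ is bounded, and is continuous and positive on a neighborhood of $U$.

**B4.** $\beta\propto n^{-\iota_1}$ and $\epsilon\propto\beta^{\iota_2}$, where $0<\iota_1<2/d$ and $\iota_2>0$.

The last assumption is needed only for statements involving the bias.

**B5.** (i) Uniformly in $t\in U$, we have $\int|s-t|^6K(s;t,\beta)ds=O(\beta^3)$ and

$$\int(s-t)^\alpha K(s;t,\beta)ds=\beta b_\alpha(t)+\beta^2e_\alpha(t)+o(\beta^2)$$

for multi-indices with $1\le|\alpha|\le4$. Here $b_\alpha$ is $C^2$, $b_\alpha=0$ for $|\alpha|\ge3$, and $e_\alpha$ is continuous.

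(ii) $f$ is $C^4$ on a neighborhood of $U$, and $\iota_2>1$.

Under B5, define the operator $\gamma g=\sum_{1\le|\alpha|\le2}b_\alpha\partial^\alpha g/\alpha!$. Let $\Sigma$ be the matrix formed by the $b_\alpha(x)$ with $|\alpha|=2$. By uniform integrability, a limit shape then has mean zero and covariance $\Sigma$.

### 2.2. Main results

#### 2.2.1. Bias and variance approximations

The first result extends the interior formulas of Jones et al. (1995) and IK to our class of kernels.

**Proposition 1** (i) *Under* B1–B4, $N\,V[\widetilde f_\beta(x)]\to f(x)R(k_0)$ *and*

$$N\,V[\widetilde f_{\beta,JLN}(x)]\to f(x)\,R\Big(2k_0-\int k_0(v)k_v(\cdot-v)dv\Big).$$

*In particular, under* B2$^\sharp$ *the ratio of the two variances tends to* $\Lambda(k)$.

(ii) *Under* B1 *and* B3–B5, *with* $B=-f\,\gamma(\gamma f/f)$,

$$Bias[\widetilde f_{\beta,JLN}(x)]=\beta^2B(x)+o(\beta^2)+O(N^{-1}\log^2n).$$

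#### 2.2.2. The lower bound

**Theorem 2** *Every square integrable density $k$ on $\mathbb R$ satisfies*

$$\Lambda(k)\ge\lambda_*:=\frac{19}{4}-\frac{32}{3\pi}=1.3546\ldots\qquad\text{and}\qquad\tau(k)\le\frac{8}{3\pi}.$$

No symmetry, unimodality or moment condition is imposed on $k$. Since $(\lambda_*-1)/(\lambda_1-1)>0.8$, more than four fifths of the excess factor found by IK is present for every limit shape.

The proof shows that the measure of the level sets of the characteristic function of $k$ is superadditive in a suitable angle. It then represents the relevant integral as a nonnegative mixture of superadditivity inequalities. Adding level sets of a characteristic function is an idea of Halász (1977). Integrating the superadditivity inequality with a uniform weight appears in Bruckner and Ostrow (1962). The main work here is to construct the right weight and prove that it is nonnegative (Lemma A.1).

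#### 2.2.3. MSE

The factor $\Lambda(k)$ compares two estimators that use the same kernel. To compare different kernels we fix $\gamma$, and hence the leading bias, and define

$$\Theta(k)=\frac{R(2k-k*k)}{R(\phi_\Sigma)},\qquad\text{so that}\quad\Theta(\phi_\Sigma)=\lambda_d .$$

Under B1, B2$^\sharp$ and B3–B5, Proposition 1 shows that the mean squared error has leading term

$$AMSE=\beta^4B^2(x)+n^{-1}\beta^{-d/2}\,\Theta(k)R(\phi_\Sigma)f(x).$$

Suppose $B(x)\ne0$ and minimize over $\beta$. Relative to a kernel with the same $\gamma$ and Gaussian limit shape, the optimal AMSE is multiplied by

$$\{\Theta(k)/\lambda_d\}^{8/(d+8)}.\tag{1}$$

We use the classical optimality of the kernel of Epanechnikov (1969), in its spherical form:

$$\frac{R(k)}{R(\phi_\Sigma)}\ge\rho_d:=\frac{2^{d+1}(d+2)\Gamma(d/2+1)}{(d+4)^{d/2+1}}.\tag{2}$$

To recall the argument, take $\Sigma=I$. The density $k_E(z)=c\{1-|z|^2/(d+4)\}_+$ has covariance $I$, and $\int kk_E\ge4c/(d+4)=R(k_E)$. By Cauchy–Schwarz, $R(k)\ge R(k_E)=\rho_dR(\phi_I)$.

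Theorem 2 and (2) give the following.

**Corollary 3** *Let $d=1$ and assume* B1, B2$^\sharp$ *and* B3–B5. *Then*

$$\Theta(k)\ge\frac{6\sqrt\pi}{5\sqrt5}\,\lambda_*>1.288 .$$

*If $B(x)\neq0$, the AMSE ratio* (1) *exceeds* $0.905$.

## 3. Special cases and discussion

### 3.1. Gaussian and cosine shapes

**Example 1 (Gamma and beta KDEs)** These kernels and their products satisfy B1 by Stirling's formula and exponential tail bounds, and B5(i) by their explicit moments. The Gaussian approximations in Sections 3.1 and 5 of IK, together with Scheffé's lemma, give B2$^\sharp$ with $k=\phi_\Sigma$. Thus $\Lambda=\Theta=\lambda_d$.

**Example 2 (A prescribed shape on $[0,\infty)^d$)** Let $Z$ have a bounded even density with covariance $I$, and suppose $|Z|\le r$. If $t_j+\beta\ge r^2\beta$ for all $j$, let $K(\cdot;t,\beta)$ be the density of

$$\big(t_j+\beta+\sqrt{\beta(t_j+\beta)}\,Z_j\big)_{j=1}^d .$$

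For all other $t$, use the product gamma kernel with shape parameters $t_j/\beta+1$ and scale $\beta$.

This kernel is supported in $[0,\infty)^d$. It has the same mean and covariance as the product gamma kernel at every $t$, and hence the same $\gamma$. At interior points B1 and B5(i) are immediate. Since translations and dilations act continuously on $L^1$, B2$^\sharp$ holds, and the limit shape is the density of $(\sqrt{x_j}Z_j)_{j=1}^d$.

**Example 3 (Cosine KDE)** Let $k_c(z)=\frac12\cos z$ for $|z|\le\pi/2$. Its variance is $\pi^2/4-2$, and $R(k_c)=\pi/8$. For $|z|\le\pi$,

$$(k_c*k_c)(z)=\tfrac18\{(\pi-|z|)\cos z+\sin|z|\}.$$

Integration gives

$$\tau(k_c)=\frac{3\pi}{16}+\frac3{4\pi}=0.8277\ldots,\qquad\nu(k_c)=\frac{\pi^2}{24}+\frac5{16}=0.7237\ldots .$$

Hence $\Lambda(k_c)=1.4126\ldots$ and $\Theta(k_c)=1.3444\ldots$. Using the standardized $k_c$ in Example 2 gives an estimator with the leading bias of the JLN-type gamma KDE, for which (1) is below $0.941$.

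### 3.2. Discussion

In one dimension we have obtained

$$1.354<\Lambda_1<1.413,\qquad1.288<\inf\Theta<1.345,$$

against the Gaussian value $1.441$ of both quantities. We do not claim that either end is optimal. For instance, the biweight density has $\Lambda\approx1.409$, although its $\Theta$ is larger than that of $k_c$.

The limit shape assumption cannot be removed from the bound on the variance ratio, even if the bias expansion is required to hold.

**Proposition 4** *For each $\delta_0>0$ there is a nonnegative kernel on $\mathbb R$ that satisfies* B1 *and* B5(i) *at every $x$, and for which, under* B3 *and* B4,

$$\limsup_{n\to\infty}V[\widetilde f_{\beta,JLN}(x)]\big/V[\widetilde f_\beta(x)]\le1+\delta_0 .$$

**Proof** Let $\{v\}$ denote the fractional part of $v$. For $0<\delta<1\le M$, put

$$\kappa_v(z)=(1-\delta)1_{[0,1)}(\{v\}+z)+\delta M^{-1}q_v(z/M).$$

Here $q_v$ vanishes outside $[-1,1]$. On $[-1,1]$ it is the polynomial of degree at most four for which $\kappa_v$ has moments $1,\,0,\,\delta M^2/3,\,0,\,\delta M^4/5$ of orders $0,\dots,4$. These five moments of $q_v$ differ from those of the constant $1/2$ by at most $1/(\delta M)$. Fix $M$ so large that $0\le q_v\le1$ for all $v$. Then $K(s;t,\beta)=h^{-1}\kappa_{t/h}((s-t)/h)$ satisfies B1 and B5(i).

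It suffices to consider subsequences along which $\{x/h\}$ converges, say to $\xi\in[0,1]$. Along such a subsequence B2 holds, and $k_v\le1$. Let $C=(-\xi,1-\xi)$. For $v=0$ and for $v\in C$, the density $k_v(\cdot-v)$ is $(1-\delta)1_C$ plus $\delta$ times a density bounded by one. Therefore both $k_0$ and $\int k_0(v)k_v(\cdot-v)dv$ are within $O(\delta)$ of $1_C$ in $L^2$, with an absolute constant. By Proposition 1(i), the variance ratio tends to $1+O(\delta)$. $\square$

This kernel is a perturbed histogram with a very large second moment. The proposition says nothing about improving the AMSE.

## 4. The $d$-variate case

Put $c_1=c_2=1$ and

$$c_d=\frac{6\sqrt3\,\Gamma(d/2)}{d\sqrt\pi\,\Gamma((d-1)/2)}\quad(d\ge3),\qquad\text{so that}\quad c_d\sim\sqrt{\frac{54}{\pi d}} .$$

**Theorem 5** (i) *For every $d$,*

$$\{2-\min(1,c_d)(3/4)^{d/2}\}^2\le\Lambda_d<\lambda_d .$$

(ii) *As $d\to\infty$,*

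$$4-\Lambda_d\sim12\sqrt{\frac6{\pi d}}\,\Big(\frac34\Big)^{d/2}.$$

*The same relation holds for $4-\Lambda(k^{(d)})$, where $k^{(d)}(z)\propto\min\{(|z|^{-d/3}-1)_+,\,d\}$.*

(iii) *If $k$ is a product of $d$ square integrable univariate densities, then $\Lambda(k)\ge[2-\{8/(3\pi)\}^d]^2$.*

Thus the factor exceeds $1.354$ in every dimension, and the Gaussian shape is never optimal. After rescaling, $k^{(d)}$ can be used in Example 2. Since $8/(3\pi)<\sqrt3/2$, no sequence of product shapes attains the asymptotics in (ii).

The table shows the bounds, rounded down, and two examples.

| $d$ | bound, all shapes | bound, product shapes | product cosine | $\lambda_d$ |
|---|---|---|---|---|
| 1 | 1.354 | 1.354 | 1.413 | 1.441 |
| 2 | 1.562 | 1.637 | 1.783 | 1.833 |
| 3 | 1.823 | 1.927 | 2.110 | 2.176 |
| 5 | 2.288 | 2.431 | 2.644 | 2.725 |

With the leading bias fixed, the possible gain in high dimension can also be identified.

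**Corollary 6** *Let $\Theta_d$ be the infimum of $\Theta(k)$ over centered square integrable densities with a given nonsingular covariance. As $d\to\infty$,*

$$\Theta_d/\lambda_d\sim\rho_d\sim2e^{-2}\sqrt{\pi d}\,(2/e)^{d/2}.$$

*Consequently, the infimum of the AMSE ratio* (1) *tends to* $16/e^4\approx0.293$.

**Proof** By (2), $\rho_d\Lambda_d\le\Theta_d\le\rho_d\Lambda(k_E)$. Theorem 5 gives $\Lambda_d\to4$, and (A.7) below gives $\Lambda(k_E)\le4+(16/27)^{d/2}$. Now use $\lambda_d\to4$ and Stirling's formula. $\square$

## Appendix

**Proof of Proposition 1** We omit $\beta$ from $K$. Put

$$\mu(t)=E\widetilde f_\beta(t)+\epsilon,\qquad Z(t)=\widetilde f_\beta(t)-E\widetilde f_\beta(t),\qquad\eta=N^{-1/2}\log n .$$

By B1 and B3, $\mu\to f$ uniformly on $U$, so $\mu$ is bounded away from zero there. By B4, $N$ grows like a positive power of $n$.

Let $\Omega$ be the event that $|Z(x)|\le\eta$ and $|Z(X_i)|\le\eta$ for all $X_i\in U$. For $t\in U$, both the supremum and the variance of $K(X_1;t)$ are $O(h^{-d})$. Apply Bernstein's inequality to $Z(x)$, and to $Z(X_i)$ conditionally on $X_i$, whose own contribution is $O(1/N)$. This gives $P(\Omega^c)=O(n^{-a})$ for every $a$.

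The estimator and the variables below are bounded by a fixed power of $n$, so $\Omega^c$ contributes $O(n^{-a})$ in $L^2$. By the tail condition in B1, so do the summands of $\widetilde f_{\beta,JLN}(x)$ with $X_i\notin U$.

Let $a_j(s)=1_U(s)K(s;x)/\mu^j(s)$, and set

$$A=\frac1n\sum_ia_1(X_i),\qquad A'=\frac1n\sum_ia_2(X_i)Z(X_i).$$

Then $EA\to1$ and $V[A]=O(1/N)$. On $\Omega$, the summands with $X_i\in U$ add up to

$$\{\mu(x)+Z(x)\}\{A-A'+O(\eta^2A)\}=\mu(x)(A-A')+Z(x)EA+O(\eta^2A+\eta|A-EA|).$$

The last term has $L^2$ norm $O(\eta^2)$.

Next, $A'=n^{-2}\sum_{i,j}J(X_i,X_j)$, where $J(t,s)=a_2(t)\{K(s;t)-E\widetilde f_\beta(t)\}$. The diagonal terms contribute $O(A/N)$. Put $J_1(s)=EJ(X_1,s)$. Since $EJ(t,X_2)=0$, the variable $J(X_1,X_2)-J_1(X_2)$ has conditional mean zero given either argument. Its second moment is $O(h^{-2d})$. Hence $A'-n^{-1}\sum_jJ_1(X_j)$ has $L^2$ norm $O(1/N)$. We conclude that

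$$\widetilde f_{\beta,JLN}(x)=\mu(x)EA+\frac1n\sum_j\{L(X_j)-EL(X_j)\}+O_{L^2}(\eta^2),\tag{A.1}$$

where

$$L(s)=\mu(x)a_1(s)+K(s;x)EA-\mu(x)\int a_2(t)f(t)K(s;t)dt .$$

(i) The functions $z\mapsto h^dL(x+hz)$ are uniformly bounded. The first two terms each converge to $k_0$ in $L^1$. The subtracted term is

$$\int k_{\beta,0}(v)\,\frac{\mu(x)(1_Uf)(x+hv)}{\mu^2(x+hv)}\,k_{\beta,v}(z-v)\,dv .$$

By B2 and dominated convergence, it tends in $L^1$ to $\int k_0(v)k_v(z-v)dv$. Boundedness upgrades these limits to $L^2$. Therefore $h^dEL^2(X_1)$ converges to the stated limit. Also $EL(X_1)=O(1)$ and $\eta^2=o(N^{-1/2})$, so the result follows from (A.1). The same argument with $L=K(\cdot;x)$ treats $\widetilde f_\beta(x)$.

(ii) Taylor's theorem and B5 give, uniformly on $U$,

$$f/\mu=1-\beta\,\gamma f/f-\epsilon/f+\beta^2r+o(\beta^2)$$

for a continuous function $r$. The integral $\int_UK(s;x)\{g(s)-g(x)\}ds$ is $\beta(\gamma g)(x)+o(\beta)$ for $g\in C^2$, and $o(1)$ for continuous $g$. Since $\epsilon\beta=o(\beta^2)$,

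$$EA-f(x)/\mu(x)=-\beta^2\gamma(\gamma f/f)(x)+o(\beta^2).$$

Take expectations in (A.1). $\square$

**Lemma A.1** *Let $G(t)=p-6\cos t+q\cos2t$, where*

$$p\le3.646,\qquad p-q\ge2.6,\qquad\int_0^{\pi/2}tG(t)\sin2t\,dt=0 .$$

*There is a bounded function $w\ge0$ on $(0,\pi/2)$ such that*

$$\int_0^{\pi/2}m(t)G(t)\sin2t\,dt=\iint_{a,b>0,\ a+b<\pi/2}\{m(a+b)-m(a)-m(b)\}\,w(a+b)\sin2a\sin2b\,da\,db\tag{A.2}$$

*whenever $\int_0^{\pi/2}|m(t)|\sin2t\,dt<\infty$.*

**Proof** *Step 1: construction.* For $0<t<\pi/2$, define

$$D(t)=\frac1{\sin2t}\int_0^t\sin2a\,\sin2(t-a)\,da=\frac{1-2t\cot2t}{4}>0 .$$

The function $1/D$ extends continuously to $\pi/2$. Put

$$\mathcal Lu=u''+4u-4u/D,\qquad F=G''+4G=4p-18\cos t .$$

Let $u$ solve the linear equation $\mathcal Lu=F$ on $(0,\pi/2]$, with $u=G$ and $u'=G'$ at $\pi/2$. Set $w=u/D$. Then $(u-G)''+4(u-G)=4w$, so variation of constants gives

$$G(t)=D(t)w(t)-2\int_t^{\pi/2}\sin2(y-t)\,w(y)\,dy.\tag{A.3}$$

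*Step 2: boundedness.* Let

$$\psi(t)=tD(t)\sin2t=\tfrac14t(\sin2t-2t\cos2t).$$

This function is positive on $(0,\pi/2]$ and of exact order $t^4$ at zero. Differentiation gives $\psi''+4\psi=4t\sin2t$, that is, $\mathcal L\psi=0$. Consequently

$$(\psi u'-\psi'u)'=\psi F,\qquad(\psi G'-\psi'G)'=\psi F-4tG\sin2t .$$

By the integral condition on $G$, the common value of the two brackets at $\pi/2$ is $\int_0^{\pi/2}\psi F$. Hence

$$\psi^2(t)\,(u/\psi)'(t)=\int_0^t\psi F.\tag{A.4}$$

Near zero this gives $(u/\psi)'=O(t^{-3})$, and so $u=O(t^2)$. Since $D(t)\sim t^2/3$, both $u$ and $w$ are bounded. Now multiply (A.3) by $m(t)\sin2t$ and integrate. Fubini's theorem gives (A.2).

*Step 3: positivity.* Let $t_0=5/8$ and $u_0(t)=3(t-t_0)_+^3$. We claim that

$$\mathcal Lu_0\ge F\quad\text{on }(0,\pi/2).\tag{A.5}$$

Granting this, $\psi^2(u_0/\psi)'=\int_0^t\psi\,\mathcal Lu_0\ge\int_0^t\psi F$. By (A.4), $(u-u_0)/\psi$ is nonincreasing. At $\pi/2$ we have $u=p-q\ge2.6$ and $u_0<2.54$. Thus $u>u_0\ge0$ throughout, and $w\ge0$.

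It remains to prove (A.5). We have $4p\le14.584<18\cos t_0=14.597\ldots$, so $F\le18(\cos t_0-\cos t)$. This settles $t\le t_0$. For $t>t_0$, concavity of the cosine gives

$$F(t)\le\frac{18\cos t_0}{\pi/2-t_0}(t-t_0)\le15.5\,(t-t_0).\tag{A.6}$$

To bound $\mathcal Lu_0$ from below, use the partial fraction expansion of the cotangent. For $0<y<\pi$,

$$\frac{1-y\cot y}{y^2}=\sum_{j\ge1}\frac{2(j\pi)^{-2}}{1-y^2(j\pi)^{-2}}\ge\frac1{3-y^2/5}.$$

The inequality is Cauchy–Schwarz, with $\sum2(j\pi)^{-2}=1/3$ and $\sum2(j\pi)^{-4}=1/45$. Taking $y=2t$ gives $4/D-4\le12/t^2-36/5$. Therefore

$$\mathcal Lu_0(t)\ge(t-t_0)\{18-3P(t)\},\qquad P(t)=\Big(12-\frac{36}5t^2\Big)\Big(1-\frac{t_0}t\Big)^2 .$$

If $t^2\ge5/3$, then $P\le0$. Otherwise put $r=1+5t^2$. The inequality $1/t\ge(3-t^2)/2$ gives $0<1-t_0/t\le r/16$, so

$$P(t)\le\frac{36}{25\cdot256}\,r^2\Big(\frac{28}3-r\Big)\le\frac{36}{25\cdot256}\cdot\frac4{27}\Big(\frac{28}3\Big)^3<0.7 .$$

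Hence $\mathcal Lu_0\ge15.9\,(t-t_0)$. Together with (A.6), this proves (A.5). $\square$

**Proof of Theorem 2** Let $Y$ have density $k$ and characteristic function $\chi$. Put $\theta(\omega)=\arccos|\chi(\omega)|\in[0,\pi/2]$. By Cauchy–Schwarz,

$$|\chi(\omega+\omega')-\chi(\omega)\chi(\omega')|=\big|E\{e^{i\omega Y}-\chi(\omega)\}\{e^{i\omega'Y}-\chi(\omega')\}\big|\le\sin\theta(\omega)\sin\theta(\omega').$$

Thus $\cos\theta(\omega+\omega')\ge\cos\{\theta(\omega)+\theta(\omega')\}$, so $\theta$ is subadditive.

For $0<a<\pi/2$, let $E_a=\{\omega:\theta(\omega)\le a\}$, and let $m(a)$ be its Lebesgue measure. The set $E_a$ contains zero, and it is compact by the Riemann–Lebesgue lemma. If $a+b<\pi/2$, then $E_{a+b}$ contains both $E_a+\min E_b$ and $\max E_a+E_b$. These two sets meet in a single point, so

$$m(a+b)\ge m(a)+m(b).$$

Tonelli's theorem gives $\int_0^{\pi/2}m(t)\sin2t\,dt=\int|\chi|^2=2\pi R(k)<\infty$.

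Suppose that $H(\pi/2)=0$ and $-H'(t)=G(t)\sin2t$, with $G$ as in Lemma A.1. By Fubini's theorem and (A.2),

$$\int H(\theta(\omega))\,d\omega=\int_0^{\pi/2}m(t)G(t)\sin2t\,dt\ge0 .$$

By integration by parts, the integral condition on $G$ is equivalent to $\int_0^{\pi/2}H=0$. The integrals of $\cos^2t$, $\cos^3t$ and $\cos^4t$ over $[0,\pi/2]$ are $\pi/4$, $2/3$ and $3\pi/16$. Both of the following choices therefore satisfy the hypotheses:

$$H_1(t)=\cos^2t\,\{(2-\cos t)^2-\lambda_*\},\qquad p=5-\lambda_*=3.6453\ldots,\quad q=1;$$

$$H_2(t)=\frac{32}{3\pi}\cos^2t-4\cos^3t,\qquad p=\frac{32}{3\pi}=3.3953\ldots,\quad q=0 .$$

Plancherel's theorem and $H_1$ give

$$2\pi R(2k-k*k)=\int|\chi|^2|2-\chi|^2\ge\int|\chi|^2(2-|\chi|)^2\ge\lambda_*\int|\chi|^2 .$$

Similarly, $H_2$ gives $2\pi\int k\,(k*k)\le\int|\chi|^3\le\frac8{3\pi}\int|\chi|^2$. $\square$

**Proof of Theorem 5** By Cauchy–Schwarz, $\nu\ge\tau^2$, so $\Lambda\ge(2-\tau)^2$. Since $\tau$ is multiplicative over product densities, (iii) follows from Theorem 2.

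*Bounds from Young's inequality.* The sharp Young inequality (Beckner (1975), Brascamp and Lieb (1976)) states that, for $p_j>1$ with $\sum_{j=1}^31/p_j=2$,

$$\int(g_1*g_2)g_3\le\prod_{j=1}^3C_{p_j}^d\|g_j\|_{p_j},\qquad C_p^2=\frac{p^{1/p}}{p'^{\,1/p'}},\quad p'=\frac p{p-1}.$$

Use the exponents $(\frac32,\frac32,\frac32)$ and $(\frac43,\frac43,2)$. Hölder's inequality gives $\|k\|_{3/2}^3\le R(k)$ and $\|k\|_{4/3}^4\le R(k)$. Hence

$$\tau(k)\le(3/4)^{d/2},\qquad\nu(k)\le(16/27)^{d/2}.\tag{A.7}$$

*The bound with $c_d$.* Let $d\ge3$. Symmetric decreasing rearrangement preserves $\int k$ and $R(k)$. By Riesz's inequality (Lieb and Loss (2001, Theorem 3.7)), it does not decrease $\int k\,(k*k)$. To bound $\tau$ from above, we may therefore assume that $k(z)=g(|z|^d)$.

Let $s_j$ be the area of the unit sphere in $\mathbb R^{j+1}$. In $\iint k(y)k(z)k(y+z)\,dy\,dz$, introduce $r_1=|y|$, $r_2=|z|$, $r_3=|y+z|$, and the angle $\vartheta$ between $y$ and $z$. The angular element is $s_{d-2}\sin^{d-2}\vartheta\,d\vartheta$, and $r_3|dr_3|=r_1r_2\sin\vartheta\,d\vartheta$. Thus

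$$\int k\,(k*k)=s_{d-1}s_{d-2}\iiint(2\Delta)^{d-3}\prod_{j=1}^3g(r_j^d)\,r_j\,dr_j .$$

The integral runs over the side lengths of triangles, and $\Delta$ is the area of the triangle.

Write $2\Delta=(\sqrt3/2)(r_1r_2r_3)^{2/3}Q$. Then $(\sqrt3Q/2)^3$ is the product of the sines of the three angles. By concavity of $\log\sin$, we obtain the classical inequality $Q\le1$, with equality for equilateral triangles.

Substitute $v_j=r_j^d$, and use $1=(s_{d-1}/d)\int g$ and $R(k)=(s_{d-1}/d)\int g^2$. Since $s_{d-2}/s_{d-1}=\Gamma(d/2)/\{\sqrt\pi\,\Gamma((d-1)/2)\}$, we get

$$\tau(k)=\frac4{27}\,c_d\Big(\frac34\Big)^{d/2}\,\frac{\iiint Q^{d-3}\prod_jg(v_j)v_j^{-1/3}dv_j}{\int g\int g^2}.\tag{A.8}$$

For $c>0$ we have $\int_0^\infty(v^{-1/3}-c)_+^2\,dv=1/c$. Therefore

$$\int g(v)v^{-1/3}dv\le c\int g+c^{-1/2}\Big(\int g^2\Big)^{1/2}.$$

Minimizing over $c$ gives the Carlson-type inequality

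$$\Big(\int g(v)v^{-1/3}dv\Big)^3\le\frac{27}4\int g\int g^2.\tag{A.9}$$

Hence $\tau(k)\le c_d(3/4)^{d/2}$. With (A.7), this proves the lower bound in (i).

*Sharpness.* Equality holds in (A.9) for $g_*(v)=(v^{-1/3}-1)_+$, where the three integrals are $3/2$, $1/2$ and $1$. The profile of $k^{(d)}$ is proportional to $\min(g_*,d)$, and the last fraction in (A.8) does not depend on the constant of proportionality.

For fixed $v_1,v_2,v_3>0$, we have $r_j=v_j^{1/d}=1+O(1/d)$, so the $r_j$ form a triangle for large $d$. The function $Q$ is smooth near its maximum point $(1,1,1)$. Thus $Q=1-O(d^{-2})$ and $Q^{d-3}\to1$. Dominated convergence in (A.8) gives $\tau(k^{(d)})\sim c_d(3/4)^{d/2}$. By (A.7),

$$4\tau(k^{(d)})-(16/27)^{d/2}\le4-\Lambda(k^{(d)})\le4-\Lambda_d\le4c_d(3/4)^{d/2}.$$

Since $16/27<3/4$, this proves (ii).

*The Gaussian shape is not optimal.* Let $(\tau_c,\nu_c)$ be the values in Example 3. The univariate Gaussian values are $(\tau_0,\nu_0)=(\sqrt{2/3},\,2^{-1/2})$. We have $\tau_c-\tau_0>0.011$, $0<\nu_c-\nu_0<0.017$ and $\nu_c<\tau_0$. For the product of $d$ cosine densities, it follows that

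$$\lambda_d-\Lambda=4(\tau_c^d-\tau_0^d)-(\nu_c^d-\nu_0^d)\ge d\,\tau_0^{d-1}(0.044-0.017)>0 .$$

This completes the proof of (i). $\square$
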